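# The Minimax Rate for Detecting a Shared Jump with Unknown Carriers in Multiple Sequences with Hölder Baselines

Claude

*Autonomous unpublished manuscript*

**Abstract:** A jump shared by several sequences is often carried by an unknown subset of them, and each sequence has its own smooth baseline. We consider $m$ sequences of $n$ equispaced observations, with independent Gaussian errors of known variance and baselines in a known Hölder ball of order $s$. At least $r$ sequences jump at a given location, and the others do not. We determine the smallest detectable jump size up to constant factors, for all $m$ and $r$ and all $n$ above a constant. If $m\le n^a$ with $a<4s$, the transition between few and many carriers occurs at $r\approx m^{(s+1)/(2s+1)}$, instead of the value $\sqrt m$ known for constant baselines. Our optimal test multiplies jump estimates computed at different bandwidths. Tests that reduce every sequence to the same linear statistic lose an unbounded factor in part of this range. The rate extends to an unknown location when $r\ge\log n$ and the rate is polynomially small in $n$.

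*Key words and phrases:* Carriers, Copy number variation, Detection boundary, Jump regression analysis, Minimax testing, Sparse alternatives.

## 1. Introduction

A copy number variant produces a jump at the same genomic position in several patients. Usually only some patients carry it, and their identities are unknown. Each recorded profile also contains smooth waves (Marioni et al. (2007)), and a steep wave resembles a small jump. It is therefore important to know how large a shared jump must be, and how many carriers it must have, before it can be distinguished from the waves.

For one sequence, jump detection on a smooth background has been studied by Müller and Stadtmüller (1999), Xia and Qiu (2015) and Wu and Zhou (2019), among many others. The jump size at a given location is a linear functional, so the attainable accuracy follows from the theory of Donoho (1994).

For many sequences with piecewise-constant means, Zhang et al. (2010) proposed pooled scans. Optimal detection was studied by Chan and Walther (2015), Enikeeva and Harchaoui (2019) and Liu, Gao and Samworth (2021). As in the sparse normal means problem (Ingster (1997); Donoho and Jin (2004); Collier, Comminges and Tsybakov (2017)), pooling $m$ sequences brings a polynomial gain once the number of carriers is polynomially larger than $\sqrt m$.

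Less is known about the nonparametric model
$$
Y_k(T_i)=\alpha_k(T_i)+\sum_{j=1}^J\beta_{k,j}\,\mathrm I(T_i>\tau_j)+\varepsilon_k(T_i),\qquad k=1,\dots,m;\ i=1,\dots,n, \tag{1.1}
$$
in which the baselines $\alpha_k$ are smooth and unrelated. Chen, Wang and Wu (2022) use the maximum of local statistics. Jia and Zhang (preprint) screen for candidate locations and then combine local Wald statistics or $p$-values. They suggest a hybrid of sums and maxima for sparse carriers, and they raise the case of fixed $n$ and large $m$ as an open problem. To our knowledge, the detection boundary for (1.1) with unknown carriers has not been determined. For equispaced designs and Hölder baselines of order $s$, we obtain the following results.

(i) For a given location and Gaussian errors of known variance, we find the smallest detectable jump size $\delta^*$ up to constants. The result holds for every $m$, every number $r$ of carriers, and every $n$ above a constant.

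(ii) For a fixed Hölder ball and noise level, and $m\le n^a$ with $a<4s$, the rate has the closed form
$$
\delta^*\asymp\left\{\frac{\log^2(1+\Xi^{1/4})}{n\log(em/r)}\right\}^{s/(2s+1)},\qquad \Xi=\frac{m^{1+1/s}\log(em/r)}{r^{2+1/s}} .
$$
The critical number of carriers is thus $m^{(s+1)/(2s+1)}$, up to a logarithm. This is $m^{3/5}$ for baselines with bounded second derivatives.

(iii) We attain the rate with an explicit test based on products of jump estimates at different bandwidths. In the range of (ii), the test also allows sub-Gaussian errors with unknown, unequal variances under a known bound.

(iv) We prove that no rule applied to one common linear statistic per sequence attains the rate throughout this range. This covers sums of squares, maxima, higher criticism and their hybrids.

(v) We obtain the rate for an unknown location when $r\ge\log n$ and the rate is polynomially small in $n$.

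Because the null hypothesis is composite, the closest earlier work is on tolerant testing (Ingster (2001); Carpentier and Verzelen (2019); Kania et al. (2025)). Lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Polynomial extrapolation and analytic arguments were used for such bounds by Wu and Yang (2019) and Polyanskiy, Suresh and Wu (2017). In our problem the moments must be matched jointly across all bandwidths. We do this by writing a jump as the analytic continuation of a one-parameter family of admissible baselines.

Section 2 constructs the test. Section 3 gives the lower bound and its consequences, and Section 4 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2. Cross-bandwidth testing procedure

Let $T_i=i/n$, let $\tau$ be a design point, and consider
$$
Y_k(T_i)=\alpha_k(T_i)+\beta_k\,\mathrm I(T_i>\tau)+\varepsilon_k(T_i). \tag{2.1}
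$$
Fix $s,L,\sigma>0$, and put $d=\lceil s\rceil$ and $q=d+1$. The Hölder ball $\Sigma(s,L)$ consists of the functions on $[0,1]$ with
$$|\alpha^{(d-1)}(t)-\alpha^{(d-1)}(t')|\le L|t-t'|^{s-d+1}.$$
We use the following conditions.

- **A1.** Every $\alpha_k$ belongs to $\Sigma(s,L)$, and $n\ge4dq$.
- **A2.** The errors are independent and sub-Gaussian with variance proxy $\sigma^2$, that is, $\mathrm E\exp\{x\varepsilon_k(T_i)\}\le\exp(\sigma^2x^2/2)$ for all real $x$.
- **A2′.** The errors are independent centered Gaussian variables with known variances at most $\sigma^2$.

A sequence with $\beta_k\ne0$ is a *carrier*. We test
$$
H_0:\ \text{there are no carriers}
$$
against
$$
H_1(r,\delta):\ \text{there are at least } r \text{ carriers, and each has } |\beta_k|\ge\delta .
$$
Fix an error level $\gamma\in(0,1/3)$, and write $\rho=r/m$. A parameter $\ell\in[1,r]$ accounts for multiplicity. We take $\ell=1$ for a given location and $\ell=\log n$ for an unknown one.

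For an even integer $p\ge2$ and a bandwidth $h\in[1/n,1]$, define
$$
U=U(p,h)=1+\log\min\{nh,\ 1/h,\ \rho^{-1/p}\},
$$
$$
R(p,h)=\rho^{-1/p}\left\{Lh^s+\Big(\frac{\ell}{m}\Big)^{1/(2p)}\Big(\frac{p\sigma^2}{nh\,U^{1-1/p}}\Big)^{1/2}\right\},\qquad R^*=\inf_{p,h}R(p,h). \tag{2.2}
$$

The role of $U$ is easiest to see for $p=2$. Multiply two independent jump estimates with bandwidths $h_1$ and $h_2$. For a non-carrier, the bias bound and the pure noise variance of the product depend only on $h_1h_2$. There are about $U$ usable pairs with $h_1h_2=h^2$. Averaging over them reduces the variance without increasing the bias bound.

For given $(p,h)$, the test has four steps.

**(i) Local contrasts.** For a positive integer $x$, let
$$
Z_k(x)=\sum_{i=1}^d(-1)^{i-1}\binom di\{Y_k(\tau+ix/n)-Y_k(\tau-ix/n)\}.
$$
Level $j\ge0$ consists of the $q^j$ contrasts with $dq^j\le x<q^{j+1}$. Let $j_{\max}$ be the largest $j$ with $dq^{j+1}\le n/4$, and set
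$$
j_0=\min\{\lfloor\log_q(nh)\rfloor,\ j_{\max}\},\qquad
u=\min\Big\{\Big\lfloor \frac{j_0}2\Big\rfloor,\ j_{\max}-j_0,\ \Big\lfloor\frac{\log_q(1/\rho)}{(2s+1)p}\Big\rfloor\Big\}.
$$
We use the levels $j_0-u,\dots,j_0+u$. They involve only observations at distance less than $\Delta=dq^{j_0+u+1}/n\le1/4$ from $\tau$.

**(ii) Independent estimates.** For $|j|\le u$, form $p$ independent estimates $X^{(1)}_{k,j},\dots,X^{(p)}_{k,j}$ from level $j_0+j$.

Under A2, divide the contrasts of that level into $p$ groups whose sizes differ by at most one, and take the group averages.

Under A2′, use Gaussian sample cloning (Nemirovski (2000)). If $\bar Z$ is the average of the whole level, take $X^{(i)}_{k,j}=\bar Z+\sqrt p\,(\xi_i-\bar\xi)$. Here $\xi_1,\dots,\xi_p$ are fresh independent centered Gaussian variables with the same variance as $\bar Z$.

**(iii) Screening for large jumps.** Let $C_1$ be a sufficiently large constant depending only on $s$. Put $A=5+\log(8/\gamma)$ and
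$$
\mathcal J=\Big\{\mathbf j\in\{-u,\dots,u\}^p:\sum_ij_i=0\Big\},
$$
$$
b=C_1\rho^{1/p}R(p,h),\qquad \nu=b\,(|\mathcal J|m/\ell)^{1/(2p)},\qquad \zeta=\nu q^{-u/2}.
$$
Let $\bar X_k=p^{-1}\sum_iX^{(i)}_{k,u}$ and $t_i=\zeta\{2A\log(em/i)/p\}^{1/2}$. Reject $H_0$ if, for some integer $i\in[\ell/4,m]$, at least $i$ of the values $|\bar X_k|$ exceed $\zeta+t_i$.

**(iv) Pooling across bandwidths and sequences.** Put $K=14\sqrt A$ and
$$
F_k=\frac1{|\mathcal J|}\sum_{\mathbf j\in\mathcal J}\prod_{i=1}^pX^{(i)}_{k,j_i},\qquad G_k=\frac{\ell F_k}{m(Kb)^p},\qquad S=\sum_{k=1}^m\psi(G_k),
$$
where $\psi(x)=\max\{-1,\min(x,1)\}$. This truncation follows the idea of Catoni (2012). Reject $H_0$ also if $S>\ell\{3+\log(2/\gamma)\}$.

**Theorem 1 (upper bound).** *Let $1\le\ell\le r\le m$ and $\tau\in[\Delta,1-\Delta]$. Assume A1. Assume also either A2′, or A2 together with $nh\ge4q^3p^2$. There is a constant $C=C(s,\gamma)$ such that the error probability of the test is at most $\gamma e^{-\ell}$, both under $H_0$ and under $H_1(r,CR(p,h))$.*

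The exponential bound allows the test to be applied at every location.

**Corollary 1 (simultaneous detection).** *In model (1.1), assume the conditions of Theorem 1 with $\ell=\log n$. Suppose that the jumps are at design points in $[\Delta,1-\Delta]$, are more than $4\Delta$ apart, and each satisfy $H_1(r,CR(p,h))$. Apply the test at all design points in $[\Delta,1-\Delta]$, and link rejected points that are at most $2\Delta$ apart. With probability at least $1-\gamma$ there are exactly $J$ clusters, and the $j$th contains $\tau_j$ and lies within $\Delta$ of it.*

## 3. Detection boundary

### 3.1 Lower bound

In this section the errors are i.i.d. $N(0,\sigma^2)$ with $\sigma$ known, unless stated otherwise. The *risk* of a possibly randomized test is the sum of its largest type I and type II error probabilities under A1.

**Theorem 2 (lower bound).**

(a) *(Given location.) Let $\tau\in[1/4,3/4]$ be known, $\ell=1$ and $1\le r\le m$. There is $c=c(s,\gamma)>0$ such that every test of $H_0$ against $H_1(r,cR^*)$ has risk at least $1-\gamma$.*

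(b) *(Unknown location.) Let $\tau$ be an unknown design point in $[1/4,3/4]$, and let $\ell=\log n\le r$. Suppose that $R^*\le Ln^{-\kappa}$ for some $\kappa>0$. Then the same conclusion holds with $c=c(s,\gamma,\kappa)$, for $n\ge n_0(s,\gamma,\kappa)$.*

Let $\delta^*$ be the infimum of the sizes $\delta$ for which some test has both error probabilities at most $\gamma$. In either setting of Theorem 2, Theorems 1 and 2 give
$$
\delta^*\asymp R^* .
$$
For an unknown location, the upper bound comes from rejecting whenever one of the local tests rejects. The constants do not depend on $n,m,r,L$ or $\sigma$.

The idea behind Theorem 2 is the following. For real $\phi$, the function $t^s\cos(\phi\log t)\,\mathrm I(t>0)$ is Hölder of order $s$ near zero. At the imaginary frequency $\phi=\mathrm is$ it becomes $\frac12(1+t^{2s})\,\mathrm I(t>0)$, which has a jump. Extrapolation in $\phi$ therefore lets many smooth sequences imitate a few carriers.

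### 3.2 The critical number of carriers

Put $\vartheta_s=s/(2s+1)$ and
$$
\Lambda=\log\frac{em}r,\qquad \Xi=\frac{\ell\,\Lambda\,m^{1+1/s}}{r^{2+1/s}},\qquad \Psi=\frac{\log^2(1+\Xi^{1/4})}{\Lambda}.
$$

**Theorem 3 (closed form).** *Fix $s,L,\sigma$ and $0<a<4s$. For large $n$, uniformly over $1\le\ell\le r\le m\le n^a$,*
$$
R^*\asymp(\Psi/n)^{\vartheta_s}.
$$
*This order is attained by a pair $(p,h)$ with $nh\ge4q^3p^2$, so the test achieves it under A2. Moreover, the condition on $R^*$ in Theorem 2(b) holds with $\kappa=\vartheta_s/2$.*

Table 1 lists the three regimes.

**Table 1.** *Order of $\delta^*$ at a given location, for $r=\lceil m^{1-\vartheta}\rceil$ with $\vartheta$ fixed, $m\to\infty$ and $m\le n^a$, $a<4s$.*

| Sparsity | Order of $\delta^*$ |
|---|---|
| $0<\vartheta<\vartheta_s$ | $(m/r)^{1/2}\,\{n\sqrt{m\log m}\}^{-\vartheta_s}$ |
| $\vartheta=\vartheta_s$ | $\{(\log\log m)^2/(n\log m)\}^{\vartheta_s}$ |
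| $\vartheta_s<\vartheta\le1$ | $(\log m/n)^{\vartheta_s}$ |

The rate in the last row also suffices to identify every carrier. Indeed, the average of the contrasts at bandwidth $(\log m/n)^{1/(2s+1)}$ estimates all the $\beta_k$ to this order, by a union bound. Thus for $\vartheta_s<\vartheta<1/2$, detecting the jump requires the same order of jump size as naming all its carriers. With constant baselines, the same number of carriers would give a polynomial gain.

### 3.3 Tests based on one statistic per sequence

A common strategy computes one linear jump estimate from each sequence and then combines the $m$ estimates. The multiple-sample Wald statistic of Jia and Zhang has this form when the variance is known and the bandwidth is fixed. Let $R^\circ$ be the infimum in (2.2) with $U$ replaced by $1$.

**Proposition 1.** *In the setting of Theorem 2(a), fix any weights $a_1,\dots,a_n$. Consider tests that depend on the data only through $\sum_ia_iY_k(T_i)$, $k=1,\dots,m$. Every such test has risk at least $1-\gamma$ against $H_1(r,cR^\circ)$, where $c=c(s,\gamma)>0$. In the first and second rows of Table 1, respectively,*
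$$
R^\circ/R^*\gtrsim(\log m)^{\vartheta_s/2}\qquad\text{and}\qquad R^\circ/R^*\gtrsim\{\log m/(\log\log m)^2\}^{\vartheta_s}.
$$

No choice of kernel, bandwidth or combination rule removes this loss.

### 3.4 Fixed length and many sequences

Formula (2.2) remains valid at a given location when $m$ is much larger than $n$. We always have $R^*\ge Ln^{-s}$. Taking $h=1/n$ and $p$ the smallest even integer with $p\ge\Lambda$ gives
$$
R^*\le e\{Ln^{-s}+\sigma\sqrt p\,m^{-1/(2p)}\}.
$$
Hence $\delta^*\asymp Ln^{-s}$ once $m\ge(p\sigma^2n^{2s}/L^2)^p$, with constants that do not depend on the carrier fraction $\rho$. For any fixed fraction, enough sequences bring the detectable size down to the order of a baseline's $d$th differences on the grid, and no further.

## 4. Discussion

Smooth baselines change both the number of carriers needed for pooling to help and the form of an optimal test.

Several limitations remain. First, the test uses $s$, $L$, $\sigma$ and $r$. Knowledge of $r$ can be avoided at the cost of a constant when the location is unknown, $m\le n^a$ and $r\ge2\log n$: take $\ell=2\log n$ and try the values $\ell,2\ell,4\ell,\dots$ in place of $r$. We have not studied adaptation to $s$ or $L$.

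Secondly, Theorem 1 uses the assumption that non-carriers have no jump at all. We make no claim for alternatives in which they have small nonzero jumps.

Finally, our constants are conservative, and we have not assessed the test numerically. The exact constant in the last row of Table 1, which would be the counterpart of the Ingster–Donoho–Jin boundary, is not determined here.

## Supplementary Material

### S1. Proofs of Theorem 1 and Corollary 1

Write $R=R(p,h)$.

*Step 1: the estimates.* If $x$ belongs to level $j$, then $ix\in[idq^j,iq^{j+1})$. For $i=1,\dots,d$ these intervals are disjoint, because $i(d+1)\le(i+1)d$, and they lie in $[dq^j,dq^{j+1})$. Thus distinct contrasts use disjoint observations.

A $d$th difference of $\alpha_k$ with step $x/n$ is a $(d-1)$-fold integral of an increment of $\alpha_k^{(d-1)}$. Its absolute value is therefore at most $L(x/n)^s$. Since $\sum_{i=1}^d(-1)^{i-1}\binom di=1$,
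$$
|\mathrm EZ_k(x)-\beta_k|\le2L(x/n)^s .
$$
The centered contrast has variance proxy $2\cdot4^d\sigma^2$.

We have $nh/(4q^3)\le q^{j_0}\le nh$. Under A2, each level used contains at least $q^{j_0/2}\ge p$ contrasts, so each group contains at least a fraction $1/(2p)$ of them. Under A2′, the clones are jointly Gaussian and uncorrelated, with variance $p\operatorname{var}(\bar Z)$. In both cases all the $X^{(i)}_{k,j}$ are independent, with bias at most $2q^sLh^sq^{js}$ and variance proxy $4^{d+2}q^3p\sigma^2q^{-j}/(nh)$.

A sum of $p/2$ indices from $\{-u,\dots,u\}$ takes at most $pu+1$ values, with symmetric counts. By the Cauchy–Schwarz inequality,
$$
|\mathcal J|\ge\frac{(2u+1)^p}{pu+1}\ge\frac{(2u+1)^{p-1}}p .
$$
Since $nh\le4q^3q^{j_0}$ and $1/h\le4q^3q^{j_{\max}-j_0}$, the definition of $u$ gives $u+1\ge c_sU$ for some $c_s\in(0,1]$ depending only on $s$. Hence $|\mathcal J|^{1/p}\ge c_sU^{1-1/p}/2$. For $C_1$ large, it follows that
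$$
|\mathrm EX^{(i)}_{k,j}-\beta_k|\le bq^{js},\qquad X^{(i)}_{k,j}-\mathrm EX^{(i)}_{k,j}\ \text{ has variance proxy }\ \nu^2q^{-j}. \tag{S.1}
$$
Let $B=bq^{us}$ be the largest of these bias bounds. Since $q^{u(2s+1)}\le\rho^{-1/p}$ and $\ell\le r$,
$$
B\le C_1R,\qquad \frac{B^2}{\zeta^2}=q^{u(2s+1)}\Big(\frac{\ell}{m|\mathcal J|}\Big)^{1/p}\le1. \tag{S.2}
$$

*Step 2: moments of $G_k$.* For a non-carrier, (S.1) and $\sum_i j_i=0$ give $|\mathrm EF_k|\le b^p$.

For a carrier with $|\beta_k|\ge CR$ and $C\ge2C_1$, each $\mathrm EX^{(i)}_{k,j}$ has the sign of $\beta_k$ and absolute value at least $CR/2$. Since $p$ is even, $\mathrm EF_k\ge(CR/2)^p$. Thus
$$
|\mathrm EG_k|\le\frac\ell m\ \text{ for non-carriers},\qquad \mathrm EG_k\ge\frac\ell r\Big(\frac C{2C_1K}\Big)^p\ \text{ for carriers}. \tag{S.3}
$$

Next, the vector $V^{(i)}=(q^{j/2}X^{(i)}_{k,j}/\nu)_{|j|\le u}$ has independent coordinates of variance at most one. By (S.2) and $\sum_{j\le u}q^j\le2q^u$,
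$$
\|\mathrm EV^{(i)}\|^2\le y_k:=2(1+|\beta_k|/\zeta)^2 .
$$
Its second moment matrix therefore has norm at most $1+y_k$. Moreover,
$$
F_k=\nu^p|\mathcal J|^{-1}\langle \mathbf 1_{\mathcal J},V^{(1)}\otimes\cdots\otimes V^{(p)}\rangle .
$$
By independence, $\mathrm EF_k^2\le\nu^{2p}|\mathcal J|^{-1}(1+y_k)^p$, and so
$$
\mathrm EG_k^2\le\frac\ell m\Big(\frac{1+y_k}{K^2}\Big)^p. \tag{S.4}
$$

*Step 3: the screening event.* Let $\mathcal E$ be the event that, for every integer $i\in[\ell/4,m]$, fewer than $i$ of the values $|\bar X_k-\mathrm E\bar X_k|$ exceed $t_i$. Each centered average has variance proxy $\zeta^2/p$, so
$$
\mathrm P(\mathcal E^c)\le\sum_{i\ge\ell/4}\binom mi\{2(em/i)^{-A}\}^i\le\sum_{i\ge\lceil\ell/4\rceil}(2e^{1-A})^i\le\gamma e^{-\ell}/2 .
$$

*Step 4: the level.* Under $H_0$ we have $|\mathrm E\bar X_k|\le\zeta$, so step (iii) does not reject on $\mathcal E$.

For every real $x$, $e^{\psi(x)}\le1+x+x^2$. Since $y_k=2$, (S.3) and (S.4) give $\mathrm Ee^S\le e^{2\ell}$. By Markov's inequality, step (iv) rejects with probability at most $\gamma e^{-\ell}/2$.

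*Step 5: the power.* Relabel the sequences so that $|\beta_1|\ge\dots\ge|\beta_m|$.

Suppose first that $|\beta_k|>2\zeta+2t_i$ for some $k\ge\ell/2$, where $i=\lceil k/2\rceil$. On $\mathcal E$, at least $k-(i-1)\ge i$ of the first $k$ averages exceed $\zeta+t_i$ in absolute value. Hence step (iii) rejects.

Otherwise, every $k\ge\ell/2$ satisfies
$$
1+y_k\le37+\frac{32A\log(2em/k)}p\le64A\Big\{1+\frac{\log(2em/k)}{2p}\Big\}.
$$
Thus $(1+y_k)^p\le(64A)^p(2em/k)^{1/2}$. Since $\sum_{k\le m}(2em/k)^{1/2}\le5m$ and $K^2\ge192A$, (S.4) gives $\sum_{k\ge\ell/2}\mathrm EG_k^2\le\ell$.

The indices $k<\ell/2$ contribute at least $-\ell/2$ to $S$. At least $r/2$ carriers remain among the other indices. Using $e^{-\psi(x)}\le1-x+x^2$ and (S.3), we obtain
$$
\mathrm Ee^{-S}\le\exp\Big\{\frac{5\ell}2-\frac\ell2\Big(\frac C{2C_1K}\Big)^p\Big\}.
$$
For $C=C(s,\gamma)$ large, Markov's inequality shows that step (iv) fails to reject with probability at most $\gamma e^{-\ell}$. This proves Theorem 1. ∎

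For Corollary 1, a jump outside the window only adds a constant to the baseline inside it. Theorem 1 therefore applies at each $\tau_j$, and at each point farther than $\Delta$ from all jumps. With probability at least $1-\gamma$, none of these at most $n$ tests errs. Each $\tau_j$ is then rejected, every rejected point is within $\Delta$ of a jump, and rejected points near different jumps are more than $2\Delta$ apart. ∎

### S2. An extrapolation lemma

Write $|\mathbf j|=j_1+\dots+j_p$. Put
$$
K_0=8\log(2/\gamma),\qquad \rho_0=\frac{1-e^{-s}}{2K_0},\qquad D=\max\{0,\lfloor s^{-1}\log(\rho_0/\rho)\rfloor\}.
$$
With $c_0=\rho_0e^{-s}$, we have
$$
c_0\le\rho e^{Ds}\le1. \tag{S.5}
$$

**Lemma 1.** *Let $\mathcal I$ be a finite set of positive integers. Let $v_j$, $j\in\mathcal I$, be vectors in a Euclidean space, and let $\lambda_j>0$ satisfy $\|\sum c_jv_j\|^2\le\sum c_j^2\lambda_j$ for all real $c_j$. Put*
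$$
v=\sum_{j\in\mathcal I}v_j,\qquad v(\phi)=\sum_{j\in\mathcal I}\frac{\cos(j\phi)}{\cosh(js)}\,v_j .
$$
*There are priors $\Pi_0$ and $\Pi_1$ with the following properties.*

(a) *A draw from $\Pi_0$ is $0$ or $\pm v(\phi)$ for some real $\phi$. A draw from $\Pi_1$ is either of that form, or is marked as a carrier and equals $\pm v$.*

(b) *With probability at least $1-\gamma/2$, $m$ independent draws from $\Pi_1$ include at least $r$ carriers.*

(c) *The mixtures $Q_i=\Pi_i*N(0,I)$ satisfy*
$$
\chi^2(Q_1,Q_0)\le\frac{\rho^2}{\rho_0^2}\sum_{p=2,4,\dots}\frac1{p!}\sum_{\mathbf j\in\mathcal I^p,\ |\mathbf j|>D}\ \prod_{i=1}^p\lambda_{j_i}.
$$

*Proof.* Let $\mathcal L_x$ be the density of $\frac12N(x,I)+\frac12N(-x,I)$ with respect to $N(0,I)$. Under $N(0,I)$,
$$
\mathrm E\,\mathcal L_x\mathcal L_y=\cosh\langle x,y\rangle=\sum_{p=0,2,\dots}\frac{\langle x^{\otimes p},y^{\otimes p}\rangle}{p!}. \tag{S.6}
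$$

If $\rho>\rho_0$, then $D=0$. Let $\Pi_0$ be the point mass at zero, and let $\Pi_1$ always draw a carrier with a random sign. Then $\chi^2(Q_1,Q_0)=\cosh(\|v\|^2)-1$, and (c) follows from $\|v\|^2\le\sum\lambda_j$.

Now let $\rho\le\rho_0$. On $[0,2\pi]$ define the signed measure
$$
\omega(\mathrm d\phi)=\frac1{2\pi}\Big\{1+2\sum_{l=1}^D\cosh(ls)\cos(l\phi)\Big\}\mathrm d\phi .
$$
It has total mass one and total variation at most $e^{Ds}/(1-e^{-s})$. For every integer $l$,
$$
\int\cos(l\phi)\,\omega(\mathrm d\phi)=\cosh(ls)\,\mathrm I(|l|\le D). \tag{S.7}
$$
Put $\rho'=K_0\rho$, so that $\rho'\|\omega\|\le1/2$, and let $\omega=\omega^+-\omega^-$ be the Jordan decomposition.

The prior $\Pi_0$ draws $v(\phi)$ according to $\rho'\omega^+$. The prior $\Pi_1$ draws $v(\phi)$ according to $\rho'\omega^-$, and draws the carrier $v$ with probability $\rho'$. Both put their remaining mass at zero, and both multiply the result by an independent random sign. The two remaining masses are equal, because $\omega$ has total mass one, and they are at least $1/2$.

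Property (a) is clear. The number of carriers is binomial with mean $K_0r$, so it is below $r$ with probability at most $e^{-K_0r/8}\le\gamma/2$. This is (b).

The density of $Q_0$ is at least $1/2$, so (S.6) gives
$$
\chi^2(Q_1,Q_0)\le2\rho'^2\sum_{p=2,4,\dots}\frac1{p!}\Big\|v^{\otimes p}-\int v(\phi)^{\otimes p}\,\omega(\mathrm d\phi)\Big\|^2 .
$$
The tensor inside the norm equals $\sum_{\mathbf j}(1-\theta_{\mathbf j})\,v_{j_1}\otimes\dots\otimes v_{j_p}$, where
$$
\theta_{\mathbf j}=\int\prod_{i=1}^p\frac{\cos(j_i\phi)}{\cosh(j_is)}\,\omega(\mathrm d\phi).
$$
Let $W=\sum_i z_ij_i$, with independent random signs $z_i$. Then $\prod_i\cos(j_i\phi)=\mathrm E\cos(W\phi)$ and $\prod_i\cosh(j_is)=\mathrm E\cosh(Ws)$. By (S.7),
$$
\theta_{\mathbf j}=\frac{\mathrm E\{\cosh(Ws)\,\mathrm I(|W|\le D)\}}{\mathrm E\cosh(Ws)} .
$$
Hence $0\le\theta_{\mathbf j}\le1$, and $\theta_{\mathbf j}=1$ whenever $|\mathbf j|\le D$.

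The linear map sending the $j$th unit vector to $v_j/\sqrt{\lambda_j}$ is a contraction, and so is its $p$th tensor power. The squared norm of the tensor is therefore at most $\sum_{|\mathbf j|>D}\prod_i\lambda_{j_i}$. Since $2K_0^2\le\rho_0^{-2}$, (c) follows. ∎

### S3. Proof of Theorem 2

Let $\delta=cR^*$.

*Step 1: the baselines.* We work in the variable $x=n(t-\tau)$, in which the design points are integers. Let $[f]$ denote the Hölder seminorm of order $s$ on $\mathbb R$. A function of $x$ is an admissible baseline if $[f]\le Ln^{-s}$.

Fix a smooth nonincreasing function $\eta$ that equals $1$ on $(-\infty,1/e]$ and $0$ on $[1,\infty)$. For a constant $C_2$, put
$$
w_0=n(C_2\delta/L)^{1/s},\qquad w_j=w_0e^{-j},\qquad g_j(x)=\eta(x/w_j)-\eta(x/w_{j+1}).
$$
Each $g_j$ takes values in $[0,1]$ and vanishes outside $(w_{j+2},w_j)$. No point lies in more than two of these intervals. For a constant $C_\eta$ depending only on $s$, we have $[g_j]\le C_\eta w_j^{-s}$ and $[\eta(\cdot/w)]\le C_\eta w^{-s}$. Telescoping gives
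$$
\mathrm I(x>0)=1-\eta(x/w_1)+\sum_{j\ge1}g_j(x). \tag{S.8}
$$
At the design points, only the indices in $\mathcal I=\{j\ge1:1\le w_j\le e^2n\}$ contribute. Define
$$
f_\phi=\delta\sum_{j\in\mathcal I}\frac{\cos(j\phi)}{\cosh(js)}\,g_j .
$$
Each summand has seminorm at most $2C_\eta\delta w_0^{-s}$, and any two points involve at most four summands. With $C_2=32e^sC_\eta$, we obtain
$$
[f_\phi]\le Ln^{-s}/4,\qquad [\delta\{1-\eta(\cdot/w_1)\}]\le Ln^{-s}/4. \tag{S.9}
$$

Let $v_j$ be the vector of values of $\delta g_j/\sigma$ at the design points. By the bounded overlap, Lemma 1 applies with $\lambda_j=2\delta^2w_j/\sigma^2$.

A draw $\pm v(\phi)$ corresponds to the baseline $\pm f_\phi$ with no jump. By (S.8), a draw $\pm v$ corresponds to a jump $\pm\delta$ with baseline $\mp\delta\{1-\eta(\cdot/w_1)\}$. All these baselines are admissible by (S.9). Using $p!\ge(p/e)^p$, Lemma 1 gives
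$$
\chi^2(Q_1,Q_0)\le\frac{\rho^2}{\rho_0^2}\sum_{p=2,4,\dots}\Big(\frac{2e\delta^2}{p\sigma^2}\Big)^pM_p,\qquad M_p=\sum_{\mathbf j\in\mathcal I^p,\ |\mathbf j|>D}\ \prod_iw_{j_i}. \tag{S.10}
$$

*Step 2: counting.* Fix $p$ with $M_p>0$, and put $w=\min\{w_0e^{-D/p},n\}$. Each product in $M_p$ lies between $1$ and $w_0^pe^{-D}$, so $w\ge1$. Set $h=w/n$ and $U=U(p,h)$. We claim that
$$
M_p\le C_3^p\,w^pU^{p-1},\qquad C_3=C_3(s). \tag{S.11}
$$
If $w=n$, this follows from $\sum_{j\in\mathcal I}w_j\le2e^2n$.

Otherwise $w=w_0e^{-D/p}$, and $M_p=w^p\sum_{t\ge1}e^{-t}N_t$, where $N_t$ counts the $\mathbf j\in\mathcal I^p$ with $|\mathbf j|=D+t$. Let $j_-$ and $j_+$ be the smallest and largest elements of $\mathcal I$. They satisfy $j_-\ge\max\{0,\log(w_0/n)-2\}$ and $j_+\le\log w_0$. For the tuples counted by $N_t$,
$$
\sum_i(j_i-j_-)\le t+\min\{D,\ p\log(n/w)+2p\},\qquad \sum_i(j_+-j_i)\le p\log w .
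$$
Both sums are determined by $t$. By (S.5), $D\le s^{-1}\log(1/\rho)$. So the smaller sum, say $z$, is at most $t+C_4pU$, where $C_4=\max(2,1/s)$. Counting nonnegative integer tuples with sum $z$ gives
$$
N_t\le\binom{z+p-1}{p-1}\le\Big\{e\Big(1+\frac z{p-1}\Big)\Big\}^{p-1}\le(3eC_4U)^{p-1}e^{t/2}.
$$
The last step uses $1+z/(p-1)\le3C_4U\{1+t/(2p-2)\}$. Summing over $t$ proves (S.11).

*Step 3: comparison with $R^*$.* For the same $(p,h)$, (S.5) shows that the first term of $R(p,h)$ satisfies
$$
\rho^{-1/p}Lh^s\le C_2\delta(\rho e^{Ds})^{-1/p}\le C_2c_0^{-1/2}cR^*\le R^*/2,
$$
provided that $c$ is small. Since $R(p,h)\ge R^*$, the second term is at least $R^*/2=\delta/(2c)$. Raising this inequality to the power $2p$ gives
$$
m\rho^2\Big(\frac{\delta^2w}{p\sigma^2}\Big)^pU^{p-1}\le\ell\,(2c)^{2p}.
$$
Together with (S.10) and (S.11), this yields
$$
m\,\chi^2(Q_1,Q_0)\le\frac{\ell}{\rho_0^2}\sum_{p=2,4,\dots}(8eC_3c^2)^p\le c'\ell, \tag{S.12}
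$$
where $c'$ can be made arbitrarily small by decreasing $c$.

*Step 4: given location.* Draw the $m$ sequences independently from $Q_0$ or from $Q_1$. By (S.12), the $\chi^2$ divergence between the joint laws is at most $e^{c'}-1$. Their total variation distance is therefore at most $\gamma/2$ for small $c$. The first prior is supported on $H_0$, and the second gives $H_1(r,\delta)$ probability at least $1-\gamma/2$. Every test thus has risk at least $1-\gamma$.

*Step 5: unknown location.* If $C_2c\le1$, then $w_0\le n^{1-\kappa/s}$. Also $\kappa\le s$, because $R^*\ge Ln^{-s}$. For large $n$, the interval $[1/4,3/4]$ therefore contains $N\ge n^{\kappa/s}/8$ disjoint blocks, each long enough to hold a translate of the construction.

Under the null prior, use $\Pi_0$ independently in every block and sequence. Under the alternative prior, choose one block uniformly and use $\Pi_1$ there instead. By (S.9) and the disjointness of the blocks, the waves in one sequence have total seminorm at most $Ln^{-s}/2$. The smooth step of a carrier adds at most $Ln^{-s}/4$. All baselines are thus admissible.

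Under the null prior, the likelihood ratio is the average of $N$ independent block likelihood ratios, each of mean one. By (S.12) with $\ell=\log n$, its variance is at most $n^{c'}/N$. This tends to zero if $c'\le\kappa/(2s)$, and the conclusion follows as in Step 4. ∎

### S4. Proof of Theorem 3

Constants here may depend on $s,L,\sigma$ and $a$. Put $U_p=1+(\Lambda-1)/p$, so that $U(p,h)\le U_p$. Define
$$
\Psi_p=\frac{p\,(\Xi/\Lambda)^{1/p}}{U_p^{1-1/p}},\qquad h_p^{2s+1}=\frac{p\,(\ell/m)^{1/p}}{n\,U_p^{1-1/p}} .
$$
Replace $U$ by $U_p$ in (2.2). The first term then increases in $h$ and the second decreases. At $h=h_p$ they equal $L(\Psi_p/n)^{\vartheta_s}$ and $\sigma(\Psi_p/n)^{\vartheta_s}$. Hence
$$
R(p,h)\gtrsim(\Psi_p/n)^{\vartheta_s}\quad\text{for all }h. \tag{S.13}
$$

Since $\ell\le r$, we have $\log\Xi\le(2+1/s)\Lambda$, and so $\Psi\lesssim\Lambda$.

If $p\le2\Lambda$, then $\Lambda/p\le U_p\le3\Lambda/p$, and therefore
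$$
\Psi_p\asymp p^2\,\Xi^{1/p}/\Lambda\gtrsim\Psi .
$$
The last step uses $\Xi^{1/p}\gtrsim\Xi^{1/2}$ for $\Xi\le e$, and $p^2\Xi^{1/p}\ge\frac12\log^2\Xi$ for $\Xi>e$.

If $p>2\Lambda$, then $\Psi_p\asymp p\,\Xi^{1/p}$. This is at least of order $\Lambda$ when $\Xi\ge1$, and at least of order $\Xi^{1/2}$ when $\Xi<1$. Again $\Psi_p\gtrsim\Psi$. With (S.13), this proves the lower bound on $R^*$.

For the upper bound, take $p=2\max\{1,\lfloor\log\Xi/(2+1/s)\rfloor\}$. Then $p\le2\Lambda\lesssim\log n$ and $\Psi_p\asymp\Psi$. Moreover,
$$
n^{-1-a/2}/\Lambda\le h_p^{2s+1}\le2\Lambda/n .
$$
Since $a<4s$, both $nh_p$ and $1/h_p$ exceed a fixed positive power of $n$. For large $n$, it follows that $U(p,h_p)\asymp U_p$ and $nh_p\ge4q^3p^2$. Hence $R(p,h_p)\asymp(\Psi/n)^{\vartheta_s}$. The last assertion of the theorem follows from $\Psi\lesssim\log n$. ∎

### S5. Proof of Proposition 1

Let $\mathbf a=(a_1,\dots,a_n)$ and $\delta=cR^\circ$. If $\sum_{T_i>\tau}a_i=0$, the statistics do not depend on the jumps. Otherwise, normalize this sum to one. The $k$th statistic is then Gaussian with mean $\beta_k+\langle\mathbf a,\alpha_k\rangle$ and variance $V=\sigma^2\|\mathbf a\|^2$. Put
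$$B_0=\sup_{\alpha\in\Sigma(s,L)}\langle\mathbf a,\alpha\rangle .$$
Since $\Sigma(s,L)$ is convex and symmetric, every bias in $(-B_0,B_0)$ is attainable. If $\delta<B_0$, the baselines can cancel the jumps exactly, and the claim holds. Assume from now on that $B_0\le\delta$.

Let $w=\max\{1,1/(4\|\mathbf a\|^2)\}$ and $h=w/n$. Since $\|\mathbf a\|^2\ge1/n$, we have $h\in[1/n,1]$. Also $V\ge\sigma^2/(4nh)$. Write
$$
\mathrm I(x>0)=\{1-\eta(x/w)\}+\eta(x/w)\,\mathrm I(x>0).
$$
On the design, the last term has squared norm at most $w$, and it vanishes if $w=1$. Its inner product with $\mathbf a$ is thus at most $1/2$. The first term therefore has inner product at least $1/2$, which gives $B_0\ge Lh^s/(2C_\eta)$. Consequently, for every even $p$,
$$
R^\circ\le C_5\,\rho^{-1/p}\{B_0+m^{-1/(2p)}(pV)^{1/2}\},\qquad C_5=C_5(s). \tag{S.14}
$$

Let $j\ge1$ be the smallest integer with $\delta/\cosh(js)<B_0$. By minimality, $B_0\le2e^s\delta e^{-js}$. Apply Lemma 1 in one dimension, with $\mathcal I=\{j\}$, $v_j=\delta/\sqrt V$ and $\lambda_j=\delta^2/V$. Carriers have zero baseline, and all other draws correspond to attainable biases.

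Only the degrees with $pj>D$ appear in Lemma 1(c). For these, (S.5) gives $\rho^{-1/p}B_0\le2e^sc_0^{-1/2}\delta$. For small $c$, the second term of (S.14) is then at least $R^\circ/2$, that is,
$$
m\rho^2\{\delta^2/(pV)\}^p\le(2C_5c)^{2p}.
$$
Hence $m\,\chi^2(Q_1,Q_0)\le\rho_0^{-2}\sum_{p=2,4,\dots}(4eC_5^2c^2)^p$. The risk bound follows as in Step 4 of Section S3.

Finally, the argument for (S.13), with $U_p$ replaced by one, gives $R^\circ\gtrsim\inf_p\{p(\Xi/\Lambda)^{1/p}/n\}^{\vartheta_s}$. In the first two rows of Table 1 we have $\Xi\le\Lambda\asymp\log m$, so
$$R^\circ\gtrsim\{(\Xi/\Lambda)^{1/2}/n\}^{\vartheta_s}.$$
In the first row $\Psi\asymp\Xi^{1/2}/\Lambda$. In the second, $\Xi\asymp\Lambda$ and $\Psi\asymp(\log\Lambda)^2/\Lambda$. The stated ratios follow from Theorem 3. ∎

## References

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–1041.

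Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* **47**, 93–126.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48**, 1148–1185.

Chan, H. P. and Walther, G. (2015). Optimal detection of multi-sample aligned sparse signals. *Ann. Statist.* **43**, 1865–1895.

Chen, L., Wang, W. and Wu, W. B. (2022). Inference of breakpoints in high-dimensional time series. *J. Amer. Statist. Assoc.* **117**, 1951–1963.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45**, 923–958.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962–994.

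Enikeeva, F. and Harchaoui, Z. (2019). High-dimensional change-point detection under sparse alternatives. *Ann. Statist.* **47**, 2051–2079.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6**, 47–69.

Ingster, Yu. I. (2001). On testing a hypothesis which is close to a simple hypothesis. *Theory Probab. Appl.* **45**, 310–323.

Jia, S. and Zhang, C. (preprint). Simultaneous jump detection for multiple sequences via screening and multiple testing. *Statist. Sinica*, doi:10.5705/ss.202023.0216.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* **49**, 1081–1112.

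Marioni, J. C., Thorne, N. P., Valsesia, A. et al. (2007). Breaking the waves: improved detection of copy number variation from microarray-based comparative genomic hybridization. *Genome Biology* **8**, R228.

Müller, H. G. and Stadtmüller, U. (1999). Discontinuous versus smooth regression. *Ann. Statist.* **27**, 299–337.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lecture Notes in Mathematics* **1738**. Springer, Berlin.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. In *Proceedings of the Conference on Learning Theory*.

Wu, W. and Zhou, Z. (2019). Multiscale jump testing and estimation under complex temporal dynamics. arXiv:1909.06307.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47**, 857–883.

Xia, Z. and Qiu, P. (2015). Jump information criterion for statistical inference in estimating discontinuous curves. *Biometrika* **102**, 397–408.

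Zhang, N. R., Siegmund, D. O., Ji, H. and Li, J. Z. (2010). Detecting simultaneous changepoints in multiple sequences. *Biometrika* **97**, 631–645.
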